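# Single and Double Exponential Costs of Fully Distributed Adaptive Observers for Cooperative Output Regulation with Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers what a network of $N$ subsystems pays when it estimates an exogenous signal using adaptive coupling gains and no knowledge of its graph. The exosystem is linear and detectable, only outputs are exchanged, and the unweighted directed graph is rooted at the exosystem at every instant. The cost is the largest final gain plus the energy of the output estimation errors, for initial errors and gains of size at most one. Both classical quadratic adaptive laws are studied. With one gain per node, the cost is at most $N^{O(N)}$ under arbitrary switching. With one gain per edge, it is at most $N^{O(N^3)}$ on a fixed graph and at most $N^{O(3^N)}$ under arbitrary switching. For a constant scalar reference, lower bounds show that the worst-case cost is $N^{\Theta(N)}$ for the node law, at least $N^{\Omega(N)}$ for the edge law on fixed graphs, and $\exp(3^{N+o(N)})$ for the edge law on switching graphs.

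## I. Introduction

In cooperative output regulation, a group of subsystems must track or reject a signal that only some of them can measure. The usual solution combines local regulators with a distributed observer [1]. In general, the coupling gain of this observer must exceed a threshold that depends on the whole graph. Fully distributed designs avoid computing the threshold by letting each gain grow with the square of a local disagreement.

Two such laws have been studied extensively. One assigns a gain to each node and the other to each edge [2]–[4]. Their classical Lyapunov proofs require undirected graphs. Directed graphs have been handled by adding nonlinear gain functions [5], [6], by adding observers [7], or by adapting along a known spanning tree [8]. In particular, Li, Chen, and Ding [6] solve the regulation problem on fixed directed graphs by exchanging full estimates, and on undirected graphs by exchanging only outputs. Node gains without the additional nonlinear factor are analyzed on fixed directed graphs in [9] and, with a dead zone, in [10].

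These works show that the gains have finite limits. A main purpose of fully distributed design, however, is to serve large networks. One therefore needs to know how large the gains and the accumulated errors can become as the network grows. Linear consensus can be exponentially slow [11], but such estimates depend on bounds for the weights, which an adaptive law chooses by itself. To the best of our knowledge, the worst-case order has not been determined for either law on directed graphs.

This paper addresses that question for the output-exchange observer of [6] and its edge-based counterpart. The graphs are unweighted and rooted at the exosystem at every instant. For a constant scalar reference, and initial errors and gains of size at most one, the worst-case cost is as follows.

| | Fixed directed graphs | Switching directed graphs |
|---|---|---|
| One gain per node | $N^{\Theta(N)}$ | $N^{\Theta(N)}$ |
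| One gain per edge | between $N^{\Omega(N)}$ and $N^{O(N^3)}$ | $\exp(3^{N+o(N)})$ |

The upper bounds hold for every detectable linear exosystem, including exponentially unstable ones, and they imply convergence. On undirected graphs, applicability to switching is the advantage that [3] attributes to the edge law. The table shows that on switching directed graphs its worst case is exponentially worse than that of the node law.

Section II proves the upper bounds for switching graphs. Section III treats edge gains on fixed graphs, which needs a different argument. In the last part of the paper, examples are constructed that give the lower bounds.

## II. Cooperative Output Regulation with Switching Directed Graphs

### A. Problem Statement

Consider $N\ge2$ subsystems and an exosystem,

$$
\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iv,\qquad \dot v=Sv,\qquad \mu_0=Fv. \tag{1}
$$

The exosystem is the leader, indexed by $0$, and the subsystems are the followers $1,\dots,N$. Follower $i$ keeps an estimate $\xi_i$ of $v$ and transmits $\mu_i=F\xi_i$. At time $t$ it receives $\mu_j$ from its neighbors $j\in\mathcal N_i(t)\subseteq\{0,\dots,N\}\setminus\{i\}$. These sets are measurable in $t$, and no dwell time is imposed. The graph is *fixed* if they are constant.

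*Assumption 1:* At every time the graph is rooted, that is, node $0$ has a directed path to every follower.

*Assumption 2:* The pair $(S,F)$ is detectable, and $F$ has full row rank $l$.

Let $P>0$ solve the algebraic Riccati equation

$$
SP+PS^T+I-PF^TFP=0. \tag{2}
$$

The *node-based observer* is

$$
\dot\xi_i=S\xi_i-c_iPF^T\sum_{j\in\mathcal N_i}(\mu_i-\mu_j),\qquad 
\dot c_i=\Big|\sum_{j\in\mathcal N_i}(\mu_i-\mu_j)\Big|^2. \tag{3}
$$

Up to a sign convention, this is the observer of [6, Sec. III-C], except that the followers that measure $\mu_0$ also adapt. The *edge-based observer* is

$$
\dot\xi_i=S\xi_i-PF^T\sum_{j\in\mathcal N_i}c_{ij}(\mu_i-\mu_j),\qquad 
\dot c_{ij}=\mathbf 1_{\{j\in\mathcal N_i\}}|\mu_i-\mu_j|^2. \tag{4}
$$

The initial gains are nonnegative, and $\bar c$ denotes the largest of them. Let $k$ index the gains, and put $\bar\xi_i=\xi_i-v$, $y_i=F\bar\xi_i$, and $y_0=0$. Symbols without a subscript denote stacked vectors. The *cost* is

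$$
\mathcal J=\max_k c_k(\infty)+\int_0^\infty|y|^2dt .
$$

*Definition 1:* An observer *converges with cost factor* $\Gamma$ on a class of graphs if, for every graph in the class and all initial data, the solution exists for all $t\ge0$, $\bar\xi(t)\to0$, and
$$\mathcal J\le\Gamma\,(1+\bar c+|\bar\xi(0)|).$$

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2$ norm on the interval under discussion. We write $X\lesssim Y$ for $X\le N^{O(1)}Y$. All implied constants depend only on $(S,F)$.

**Remark 1.** Such an observer solves the regulation problem in the standard way [1], [6]. Suppose that $A_i+B_iK_{1i}$ is Hurwitz and that $(X_i,U_i)$ solves $X_iS=A_iX_i+B_iU_i+E_i$, $C_iX_i+D_i=0$. Take $u_i=K_{1i}x_i+K_{2i}\xi_i$ with $K_{2i}=U_i-K_{1i}X_i$. Then $\tilde x_i=x_i-X_iv$ satisfies
$$\dot{\tilde x}_i=(A_i+B_iK_{1i})\tilde x_i+B_iK_{2i}\bar\xi_i,\qquad e_i=C_i\tilde x_i,$$
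so $e_i\to0$.

### B. Reduction to a Normalized Network

Let $H=FPF^T>0$. After an orthogonal change of output coordinates, $H$ is diagonal.

Let $\mathcal K_i$ index the gains of follower $i$. For $k\in\mathcal K_i$, let $\mathcal M_k(t)$ be the set of neighbors served by that gain. It is $\mathcal N_i(t)$ for $c_i$, and $\{j\}\cap\mathcal N_i(t)$ for $c_{ij}$. Both observers give

$$
\dot y_i=w_i-H\sum_{k\in\mathcal K_i}c_kz_k,\qquad \dot c_k=|z_k|^2,\qquad z_k=\sum_{j\in\mathcal M_k}(y_i-y_j), \tag{5}
$$

where $w_i=FS\bar\xi_i$. We study (5) on a finite interval $[0,T]$ with an arbitrary input $w\in L_2$. Define

$$
Y=\bar c+\|y\|^2,\qquad R=\bar c+|y(0)|+\|w\|^{2/3}.
$$

Note that $c_k(t)\lesssim Y$. A solution is called *normalized* if $Y=1$.

**Lemma 1.** Suppose that Assumption 2 holds, and consider either all graphs or all fixed graphs satisfying Assumption 1. If every normalized solution of (5) has $R\ge1/\Gamma$, where $\Gamma\geq1$, then the corresponding observer converges with cost factor $N^{O(1)}\Gamma^{3/2}$.

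*Proof:* For $\lambda>0$, the scaling

$$
(y,c,w)(t)\mapsto(\lambda y,\lambda c,\lambda^2w)(\lambda t) \tag{6}
$$

preserves (5), with the graph evaluated at time $\lambda t$. It multiplies both $Y$ and $R$ by $\lambda$. Hence $Y\le\Gamma R$ for every solution.

Let $Q=P^{-1}$, $\Pi=I-PF^TH^{-1}F$, and $\eta_i=\Pi\bar\xi_i$. Then $F\eta_i=0$ and $\bar\xi_i=\eta_i+PF^TH^{-1}y_i$. Since $\Pi PF^T=0$, we have $\dot\eta_i=\Pi S\bar\xi_i$. Using $\eta_i^TQ\Pi=\eta_i^TQ$ and (2) gives

$$
\tfrac{d}{dt}\,\eta_i^TQ\eta_i=-|Q\eta_i|^2+2\eta_i^TQSPF^TH^{-1}y_i .
$$

By Young's inequality, $\|\bar\xi\|\lesssim|\bar\xi(0)|+\|y\|$, and the same bound holds for $\|w\|$. Thus
$$Y\lesssim\Gamma(1+\bar c+|\bar\xi(0)|+Y^{1/3}),$$
which implies $Y\lesssim\Gamma^{3/2}(1+\bar c+|\bar\xi(0)|)$, uniformly in $T$.

The gains are therefore bounded, the solution is global, and the cost bound holds. Finally, $\bar\xi$ and $\dot{\bar\xi}$ belong to $L_2[0,\infty)$, so $\bar\xi\to0$. ∎

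It remains to bound $R$ from below. In doing so, we may restrict attention to normalized solutions with $R\le1/2$. For these, $1/2\le\|y\|^2\le1$.

Select an output coordinate $\beta$. For $k\in\mathcal K_i$, put

$$
p_i=|y_i^\beta|,\qquad M=\max_ip_i,\qquad b_k=H_{\beta\beta}c_k,\qquad s_k=\operatorname{sgn}(y_i^\beta)\,z_k^\beta .
$$

Then $b_k$ is nondecreasing, $b_k\lesssim1$, and almost everywhere

$$
\dot p_i\le|w|-\sum_{k\in\mathcal K_i}b_ks_k,\qquad s_k\ge\sum_{j\in\mathcal M_k}(p_i-p_j). \tag{7}
$$

We will use the following standard fact. A maximum of finitely many absolutely continuous functions is absolutely continuous, and almost everywhere its derivative equals that of each function attaining the maximum.

**Lemma 2.** For every coordinate $\beta$ and every $\theta>0$,

$$
\int M|w|\le R,\qquad \sup M^2\le3R,\qquad \int M|\dot M|\le3R,\qquad \int_{\{b_k\le\theta\}}M|s_k|\lesssim\sqrt\theta .
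$$

*Proof:* The first bound follows from $\|M\|\le1$ and $\|w\|\le R^{3/2}$. At a follower attaining $M$, (7) gives $s_k\ge0$, so $\dot M\le|w|$. Together with $M(0)\le R$ and $|\dot M|=2\dot M^+-\dot M$, this yields the next two bounds. The last follows from $\dot b_k\ge H_{\beta\beta}s_k^2$ and the Cauchy–Schwarz inequality. ∎

In the next two subsections, $\beta$ is chosen such that $\|M\|^2\ge1/(2lN)$. In particular, Lemma 2 forces $R>0$.

### C. Node-Based Adaptive Observer

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Then the observer (3) converges with cost factor $N^{O(N)}$.

*Proof:* Let $\Lambda=2N^3$ and $\gamma\in\{\Lambda^{-1},\dots,\Lambda^{-N}\}$. Define

$$
U(t)=\{i:p_i>(1-\gamma)M\},\qquad q_i=(p_i-(1-\gamma)M)^+ .
$$

Each follower has a single gain, so (7) gives

$$
\mathbf 1_{\{i\in U\}}\,b_is_i\le-\dot q_i+|w|+|\dot M| .
$$

Multiply by $M/b_i$ and integrate over the interval on which $b_i>\theta$. Since $0\le q_i\le M$ and $\dot b_i\ge0$, integration by parts yields

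$$
-\int_{\{b_i>\theta\}}\frac{M\dot q_i}{b_i}\le\frac1\theta\Big(\sup M^2+\int M|\dot M|\Big).
$$

Using Lemma 2, both here and on the set $\{b_i\le\theta\}$, and taking $\theta=R^{2/3}$, we obtain

$$
\int M\sum_{i\in U}s_i\lesssim \frac R\theta+\sqrt\theta\lesssim R^{1/3}. \tag{8}
$$

Let $\Omega_\gamma$ be the set of times at which $M>0$ and no node $j$ has $M-p_j\in[\gamma M,\Lambda\gamma M)$. By (7), $s_i\ge-N\gamma M$ for every $i\in U$.

When $M>0$, the set $U$ is nonempty and excludes the leader. By Assumption 1, some $i\in U$ has a neighbor outside $U$. On $\Omega_\gamma$, this follower has $s_i\ge(\Lambda-N)\gamma M$. Hence

$$
\sum_{i\in U}s_i\ge\gamma M(\Lambda\mathbf 1_{\Omega_\gamma}-N^2). \tag{9}
$$

The $N$ windows $[\gamma M,\Lambda\gamma M)$ are disjoint and contain neither $0$ nor $M$. At most $N-1$ of the numbers $M-p_j$ can lie in them, so one window is empty. Thus the sets $\Omega_\gamma$ cover $\{M>0\}$.

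Substituting (9) into (8), dividing by $\gamma$, and summing over $\gamma$ gives

$$
(\Lambda-N^3)\|M\|^2\lesssim\Lambda^NR^{1/3}.
$$

Therefore $R\ge N^{-O(N)}$, and Lemma 1 applies. ∎

**Remark 2.** Theorem 1 also shows that output exchange as in [6] needs neither an undirected graph nor a fixed one, and that no additional nonlinear gain function is required.

### D. Edge-Based Adaptive Observer

The preceding proof divides each follower's equation by its gain. This is impossible when a follower has several gains of very different sizes. We use partial sums of the sorted errors instead, a device employed in [12] for cut-balanced consensus.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Then the observer (4) converges with cost factor $N^{O(3^N)}$.

*Proof:* Sort the followers' values as $p_{(1)}\ge\dots\ge p_{(N)}$, breaking ties by index, and set $p_{(N+1)}=0$. Put

$$
g_m=M-p_{(m)},\qquad a_m=\int Mg_m,\qquad \Sigma_m=p_{(1)}+\dots+p_{(m)} .
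$$

Then $a_1=0$, $a_m\le1$, and $a_{N+1}=\|M\|^2$.

Fix $m\le N$, and let $\mathcal K(t)$ index the gains of the first $m$ followers in this order. For $k\in\mathcal K(t)$, (7) gives $s_k\ge-Ng_m$, so $|s_k|\le s_k+2Ng_m$. Consequently,

$$
\sum_{k\in\mathcal K}b_k|s_k|\le-\dot\Sigma_m+N|w|+N^{O(1)}g_m .
$$

Multiply by $M$ and integrate by parts. Since $0\le\Sigma_m\le NM$, Lemma 2 yields

$$
\int M\sum_{k\in\mathcal K}b_k|s_k|\lesssim R+a_m. \tag{10}
$$

By Assumption 1, one of these $m$ followers has a neighbor that is not among them. For the corresponding gain, $s_k\ge g_{m+1}-g_m$. Separating the cases $b_k>\theta$ and $b_k\le\theta$, we get from (10) and Lemma 2 that

$$
a_{m+1}\le a_m+\int M\sum_{k\in\mathcal K}|s_k|\lesssim a_m+\frac{R+a_m}{\theta}+\sqrt\theta .
$$

The choice $\theta=(R+a_m)^{2/3}$ gives

$$
R+a_{m+1}\le N^{\alpha}(R+a_m)^{1/3}, \tag{11}
$$

where $\alpha$ depends only on $(S,F)$. Iterating (11) $N$ times gives $\|M\|^2\le N^{3\alpha/2}R^{3^{-N}}$. Thus $R\ge N^{-O(3^N)}$, and Lemma 1 applies. ∎

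**Remark 3.** The loss of one cube root per follower in (11) is not an artifact of the proof. Theorem 5 realizes it at all but $O(\sqrt N)$ followers.

## III. Edge-Based Adaptive Observer with Fixed Directed Graphs

### A. Two Properties of Laplacian Matrices

Consider a directed graph, possibly with parallel edges, on the nodes $0,\dots,\nu$, where $\nu\le N$. Edge $f$ has sender $J_f$, receiver $I_f\ne0$, and weight $q_f\ge0$. For a function $h$ on the nodes, let

$$
(\mathcal Lh)_I=\sum_{f:\,I_f=I}q_f(h_I-h_{J_f}),\qquad I=1,\dots,\nu .
$$

Setting $h_0=0$ defines the grounded Laplacian matrix $\mathcal L$.

The first lemma is uniform in the weights. Its proof adapts the polygon argument of Dmitriev and Dynkin [13].

**Lemma 3.** If $\dot h=-\mathcal Lh+\rho$ on a finite interval and $h$ is initially zero, then $\|\dot h\|\le\pi N^{5/2}\|\rho\|$.

*Proof:* Replacing $\mathcal L$ by $\mathcal L+\delta I$ and letting $\delta\downarrow0$, we may assume that $-\mathcal L$ is Hurwitz. Extend $\rho$ by zero. By Plancherel's theorem, it suffices to show that $(\mathrm i\omega I+\mathcal L)\hat h=\hat\rho$ implies $|\omega||\hat h|_\infty\le\pi N^2|\hat\rho|_\infty$.

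Let $m(\vartheta)=\max_{0\le I\le\nu}\operatorname{Re}(e^{\mathrm i\vartheta}\hat h_I)$, where $\hat h_0=0$. At a maximizer $I\neq0$, we have $\operatorname{Re}(e^{\mathrm i\vartheta}(\mathcal L\hat h)_I)\ge0$. Hence $\omega m'(\vartheta)\le|\hat\rho|_\infty$ almost everywhere. This is also true where $0$ is a maximizer. By periodicity,

$$
|\omega|(\max m-\min m)\le2\pi|\hat\rho|_\infty .
$$

Now $\max m=|\hat h|_\infty$. Some direction makes an angle of at least $\pi/N$ with every nonzero $\hat h_I$, so $\min m\le\cos(\pi/N)|\hat h|_\infty$. The claim follows from $1-\cos(\pi/N)\ge2/N^2$. ∎

**Lemma 4.** Suppose that the graph is rooted and its weights are positive. Then $G=\mathcal L^{-1}$ exists and has positive diagonal entries, and the following hold.

(i) If $h$ is vector valued, $h_0=0$, and $\mathcal Lh=\rho$, then every edge $f$ satisfies

$$
G_{I_fI_f}\,q_f\,|h_{I_f}-h_{J_f}|\le2\sum_JG_{JJ}|\rho_J| .
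$$

(ii) Multiplying each weight by its own factor in $[1-\frac1{2N},1]$ changes each $G_{II}$ by a factor in $[\frac12,2]$.

*Proof:* We use the minimum principle: if a function is nonnegative on a set containing $0$, and its image under $\mathcal L$ is nonnegative outside that set, then it is nonnegative everywhere. Indeed, a negative minimum would propagate from receivers to senders until it reached the set. It follows that $G$ exists, $G\ge0$, and $G_{II}>0$.

Fix $I$ and let $\psi=G_{\cdot I}/G_{II}$. The minimum principle with the set $\{0,I\}$ gives $\psi\le1$. Thus every column of $G$ is largest on the diagonal.

By linearity and the triangle inequality, it suffices to prove (i) for a column $h=G_{\cdot J}$. The same principle gives $h\ge h_I\psi$. Therefore

$$
\sum_{f:\,I_f=I}q_f(h_I-h_{J_f})^+\le h_I(\mathcal L\psi)_I=\frac{G_{IJ}}{G_{II}}\le\frac{G_{JJ}}{G_{II}} .
$$

The corresponding sum of negative parts is no larger, because $(\mathcal Lh)_I\ge0$. This proves (i).

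By the matrix-tree theorem [14], each principal minor of $\mathcal L$ is a homogeneous polynomial in the weights with nonnegative coefficients, of degree equal to its order. Since $G_{II}$ is a ratio of two such minors and $(1-\frac1{2N})^N\ge\frac12$, (ii) follows. ∎

### B. A Single Exponential Bound

On a fixed graph, the increase of $c_{ij}$ is the squared $L_2$ distance between $y_i$ and $y_j$. The next lemma uses this geometry to limit the cancellation among the coupling terms.

**Lemma 5.** Let the graph be fixed and rooted. For any $y_1,\dots,y_N\in L_2([0,T];\mathbf R^l)$ and $y_0=0$, define

$$
\tilde c_{ij}(t)=\int_0^t|y_i-y_j|^2,\qquad \varphi_i=\sum_{j\in\mathcal N_i}\tilde c_{ij}\,(y_i-y_j).
$$

Then $\max_i\|\varphi_i\|\ge N^{-O(N^3)}\max_i\|y_i\|^3$.

*Proof:* By homogeneity, assume that $\max_i\|y_i\|=1$. Let $W=256N^3$ and $\Lambda=512N^8W^{N^2}$.

*Step 1: Separation of scales.* For $r>0$, link any two nodes with $\|y_i-y_j\|\le r$, and let $\mathcal P(r)$ be the partition into connected components. The $N+1$ partitions $\mathcal P(\Lambda^{-1}),\dots,\mathcal P(\Lambda^{-N-1})$ are nested, and each has between $2$ and $N+1$ blocks. Hence $\mathcal P(r)=\mathcal P(\Lambda r)$ for two consecutive ones, with $r\ge\Lambda^{-N-1}$.

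Nodes in one block are within distance $Nr$, and nodes in different blocks are more than $\Lambda r$ apart. Since $r^3\ge N^{-O(N^3)}$, it suffices to derive a contradiction from $\max_i\|\varphi_i\|\le r^3$.

*Step 2: Contraction of the blocks.* Number the blocks $0,\dots,\nu$, with the leader in block $0$. Let $h_I$ be the signal $y_i$ of one node in block $I$, with $h_0=0$. Retain the edges that join different blocks and whose receiver is not in block $0$. There are at most $N^2$ of them, and they form a rooted graph on the blocks.

For a retained edge $f$ from node $j$ to node $i$, write
$$d_f=\|y_i-y_j\|>\Lambda r,\qquad \tilde c_f=\tilde c_{ij}\le d_f^2,\qquad \delta_f=h_{I_f}-h_{J_f}.$$
The signal $\delta_f$ differs from $y_i-y_j$ by at most $2Nr$ in norm. In particular, $\|\delta_f\|\le2d_f$.

Sum $\varphi_i$ over a block $I\ne0$. Each edge inside the block contributes at most $(Nr)^3$ in norm, and at least one retained edge enters the block. Thus $\rho_I=\sum_{I_f=I}\tilde c_f\delta_f$ satisfies

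$$
\|\rho_I\|\le Nr^3+N^2(Nr)^3+2Nr\sum_{I_f=I}d_f^2\le\frac{4N^5}{\Lambda}\sum_{I_f=I}d_f^3. \tag{12}
$$

*Step 3: Selection of an edge and a time window.* Let $G$ be the inverse grounded Laplacian of the contracted graph with the final weights $d_f^2$. Put $\zeta_f=G_{I_fI_f}d_f^3>0$.

Let $t_f$ be the first time at which $\tilde c_f=(1-\frac1{2N})d_f^2$, and number the retained edges so that $t_1\le t_2\le\cdots$. Choose $k$ to maximize $W^k\zeta_k$. Then

$$
\zeta_f\le W^{N^2}\zeta_k\ \text{ for all }f,\qquad \zeta_f\le\zeta_k/W\ \text{ for }f>k. \tag{13}
$$

By the definition of $t_k$,

$$
\|\delta_k\|_{L_2[t_k,T]}\ge\frac{d_k}{\sqrt{2N}}-2Nr\ge\frac{d_k}{2N}. \tag{14}
$$

*Step 4: The contradiction.* For $t\in[t_k,T]$, define $q_f(t)=\tilde c_f(t)$ if $f\le k$, and $q_f(t)=d_f^2$ if $f>k$. Every $q_f(t)$ lies in $[(1-\frac1{2N})d_f^2,d_f^2]$. With these weights,

$$
(\mathcal L(t)h)_I=\rho_I+\sum_{f>k,\ I_f=I}(d_f^2-\tilde c_f)\,\delta_f .
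$$

Both parts of Lemma 4 give, almost everywhere on $[t_k,T]$,

$$
\tfrac14G_{I_kI_k}d_k^2|\delta_k|\le4\sum_IG_{II}|\rho_I|+4\sum_{f>k}G_{I_fI_f}d_f^2|\delta_f| .
$$

Taking $L_2$ norms and substituting (12)–(14) yields

$$
\frac{\zeta_k}{8N}\le\Big(\frac{16N^7W^{N^2}}{\Lambda}+\frac{8N^2}{W}\Big)\zeta_k=\frac{\zeta_k}{16N},
$$

which is impossible. ∎

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that the graph is fixed. Then the observer (4) converges with cost factor $N^{O(N^3)}$.

*Proof:* Take a normalized solution with $R\le1/2$, and let $\epsilon=R^{1/3}$. Divide $[0,T]$ into at most $2/\epsilon$ intervals, on each of which $\int|y|^2\le\epsilon$. On such an interval $[a,b]$, every gain changes by at most $2\epsilon$. Each coordinate of (5) therefore has the form

$$
\dot y^\beta=-\mathcal Ly^\beta+\rho,\qquad |\rho|\lesssim|w|+\epsilon|y|,
$$

where $\mathcal L$ has the constant weights $H_{\beta\beta}c_{ij}(a)\lesssim1$. Applying Lemma 3 to $y^\beta(t)-e^{-(t-a)}y^\beta(a)$ gives

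$$
\int_a^b|\dot y|^2\lesssim\int_a^b\big(|w|^2+\epsilon^2|y|^2\big)+|y(a)|^2 .
$$

By Lemma 2, $|y(a)|^2\lesssim R$. Summing over the intervals, we obtain
$$\|\dot y\|^2\lesssim R^3+\epsilon^2+R/\epsilon\lesssim R^{2/3}.$$

In the notation of Lemma 5, equation (5) reads

$$
\varphi_i=H^{-1}(w_i-\dot y_i)-\sum_{j\in\mathcal N_i}c_{ij}(0)(y_i-y_j),
$$

so $\|\varphi_i\|\lesssim R^{1/3}$. Since $\max_i\|y_i\|^2\ge1/(2N)$, Lemma 5 gives $R\ge N^{-O(N^3)}$. Lemma 1 completes the proof. ∎

## IV. Worst-Case Examples

In this section, the reference is a constant scalar: $S=0$ and $F=1$. Then $P=H=1$ and $w=0$ in (5).

For comparison, suppose first that the links among the followers are undirected. The Lyapunov functions of [3] then reduce to conserved quantities:

- For (3) on a fixed graph with unit-weight grounded Laplacian $\mathcal L$, the quantity $y^T\mathcal Ly+\sum_ic_i^2$ is constant.
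- For (4) with symmetric initial gains, $|y|^2+\sum c_{ij}^2$ is constant even under switching, where each link is counted once.

In both cases $|y|^2\lesssim\sum_k\dot c_k$ under Assumption 1. Hence the cost for unit initial data is polynomial in $N$.

### A. Fixed Directed Graphs

**Theorem 4.** Let $S=0$ and $F=1$. For every $N\ge2$ and each observer, there are a fixed rooted graph and initial errors in $[0,1]$ such that, with zero initial gains,
$$\mathcal J\ge((N-1)!)^{3/2}\ \text{ for (3)},\qquad \mathcal J\ge((N-1)!)^{1/2}\ \text{ for (4)}.$$

*Proof:* Let the neighbors of follower $m$ be $m-1$ and all $j>m$. Set $\sigma=1$ for (3) and $\sigma=3$ for (4). Given $\lambda\in[0,1]$, let $h_N=1$ and define $h_{N-1},\dots,h_0$ by

$$
(h_m-h_{m-1})^\sigma=(\lambda h_m)^{\sigma/3}+\sum_{j>m}(h_j-h_m)^\sigma, \tag{15}
$$

using real roots. The vector $h$ is continuous in $\lambda$. All its entries equal $1$ at $\lambda=0$, and $h_{N-1}=0$ at $\lambda=1$. Take the smallest $\lambda>0$ for which $\min_mh_m=0$.

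By downward induction in (15), the differences $\Delta_m=h_m-h_{m-1}$ are positive, with $\Delta_N=\lambda^{1/3}$ and $\Delta_m^\sigma\ge(N-m)\Delta_{m+1}^\sigma$. Hence $h_0=0$, $\Delta_1\le1$, and $\lambda^{\sigma/3}\le1/(N-1)!$.

Equation (15) states that $\sum_{k\in\mathcal K_m}z_k(h)^3=\lambda h_m$. Thus (5) has the exact solution $y=a(t)h$, $c_k=\chi(t)z_k(h)^2$, where

$$
\dot a=-\lambda\chi a,\qquad\dot\chi=a^2,\qquad a(0)=1,\qquad\chi(0)=0 .
$$

Since $a^2+\lambda\chi^2=1$, we have $\mathcal J\ge\int_0^\infty y_N^2=\chi(\infty)=\lambda^{-1/2}$. ∎

### B. Switching Directed Graphs

The lower bound in Theorem 4 comes from the error energy. In the next example, the gains themselves become doubly exponential.

The idea is to connect one follower $b$ to the leader through a long chain whose members also listen to $b$. Members leave the chain in turn, and their gains toward $b$ grow while they are away. When they return, these gains shield $b$ from the leader.

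**Theorem 5.** Let $S=0$ and $F=1$. For all sufficiently large $N$, there is a periodically switching graph that satisfies Assumption 1 and has dwell time at least one, together with initial errors and gains in $[0,1]$, for which the observer (4) has

$$
\max_{i,j}c_{ij}(\infty)\ge\exp\big(3^{N-O(\sqrt N)}\big).
$$

*Proof:* Let $r=\lfloor\sqrt N\rfloor-1\ge2$ and $\nu=r^2$. We use a follower $b$, regular workers $1,\dots,\nu$, and $r$ spare workers. Any remaining followers listen only to the leader, start with zero error, and play no role.

*The graph.* A *line-up* assigns workers to the levels $1,\dots,\nu$. The leader occupies level $0$, and unassigned workers are *idle*. In line-up $0$, regular worker $m$ occupies level $m$. In line-up $j\in\{1,\dots,r\}$, the $q$th spare replaces worker $(q-1)r+j$, for every $q=1,\dots,r$.

The line-ups follow the periodic sequence $0,1,0,2,\dots,0,r$, and each lasts two time units. The neighbors are as follows.

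- The worker at level $m$ listens to $b$ and to the occupant of level $m-1$. The latter link is called a *chain edge of level $m$*.
- Follower $b$ listens only to the occupant of level $\nu$.
- An idle worker listens to $b$ and the leader during the first time unit, and only to $b$ during the second.

This graph is always rooted. Two spares never occupy adjacent levels, so each chain edge is used at only one level. Each worker is idle at least once in every period of length $4r$, and it changes its level only after being idle.

*The parameters.* Let $\kappa=1/(800r)$, and define

$$
\gamma_0=1,\qquad\gamma_m=\frac{\gamma_{m-1}^3}{\gamma_{m-1}^2+\kappa/8},\qquad\gamma=\gamma_\nu. \tag{16}
$$

The numbers $\tau_m=8\gamma_m^2/\kappa$ satisfy $\tau_0=6400r$ and $\tau_m=\tau_{m-1}^3/(1+\tau_{m-1})^2$. They decrease by at least $4/9$ per step while they are at least $1/2$, and always $\tau_m\le\tau_{m-1}^3$. For large $r$, therefore,

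$$
\gamma^2\le\frac\kappa8\,2^{-3^{\,r^2-14400r}}<\frac\kappa2. \tag{17}
$$

Let $c_*=25+\ln(1/\gamma)$ and $T=1/\gamma$. Start with $y_b=y_i=1$ and $c_{ib}=c_{i0}=c_*$ for all workers $i$, and with all other gains zero. These data will be rescaled at the end. By the maximum principle, all errors stay in $[0,1]$.

Put $g_i=y_b-y_i$, so that $|g_0|\le\gamma_0$. We claim that, on $[0,T]$,

$$
|g_i|<\gamma_m\quad\text{whenever worker } i \text{ occupies level } m, \tag{18}
$$

where levels are regarded as occupied on closed time intervals. Suppose that (18) first fails at $t^*\le T$. The following steps apply on $[0,t^*]$.

*Step 1: The chain gains are small.* For $m\ge2$, a chain edge of level $m$ starts with zero gain and sees differences of at most $2\gamma_{m-1}$. An edge from the leader has gain at most $c_*+t$. Thus the gain $d$ of any chain edge of level $m$ satisfies

$$
d\le4\gamma_{m-1}^2(c_*+t). \tag{19}
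$$

Each gain of $b$ is at most $\gamma^2t$. Hence $|\dot y_b|\le\gamma^3t\le1$ and $y_b\ge1-\gamma/2\ge1/2$.

*Step 2: The gains toward $b$ are large.* During the first time unit of an idle period,

$$
\dot g_i=\dot y_b+c_{i0}(y_b-g_i)-c_{ib}g_i,\qquad \dot y_i=c_{ib}(y_b-y_i)-c_{i0}y_i .
$$

Let $\underline c\ge25$ be the value of $\min(c_{ib},c_{i0})$ at the start of this unit.

If $c_{ib}\le\underline c+1$ throughout the unit, then $c_{ib}\le2c_{i0}$. Whenever $g_i\le1/10$, we then have $\dot g_i\ge-1+c_{i0}/5\ge4$. So $g_i\ge1/10$ during the second half of the unit, and $c_{ib}$ increases by at least $1/200$. In either case, $c_{ib}\ge\underline c+1/200$ at the end of the unit.

The same argument with the equation for $y_i$ applies to $c_{i0}$. Hence $\min(c_{ib},c_{i0})$ increases by at least $1/200$ in every period of length $4r$, and

$$
c_{ib}(t)\ge c_*+\frac1{200}\Big\lfloor\frac t{4r}\Big\rfloor\ge\kappa(c_*+t). \tag{20}
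$$

Together with (17) and Step 1, this gives $|\dot y_b|\le c_{ib}\gamma/2$ for every worker $i$.

*Step 3: Workers enter the chain close to $b$.* During the second time unit of an idle period, $\dot g_i=\dot y_b-c_{ib}g_i$. Thus
$$\tfrac d{dt}|g_i|\le-c_{ib}(|g_i|-\gamma/2).$$
At the end of this unit, $|g_i|\le\gamma/2+e^{-c_*}<\gamma$. Therefore (18) holds whenever a worker takes up a level. It also holds at $t=0$, where $g_i=0$.

*Step 4: Workers stay close to $b$.* Let worker $i$ occupy level $m$, with predecessor $j$ and chain gain $d$. Then $\dot g_i=\dot y_b-c_{ib}g_i+d(g_j-g_i)$. Using $|g_j|\le\gamma_{m-1}$ and $|\dot y_b|\le c_{ib}\gamma_m/2$, we get

$$
\tfrac d{dt}|g_i|\le-(c_{ib}+d)(|g_i|-\gamma_m)+\Big[d(\gamma_{m-1}-\gamma_m)-\tfrac12c_{ib}\gamma_m\Big].
$$

By (16), $4\gamma_{m-1}^2(\gamma_{m-1}-\gamma_m)=\kappa\gamma_m/2$. The bracket is therefore nonpositive by (19) and (20). By Gronwall's inequality, $|g_i|-\gamma_m$ remains strictly negative as long as the worker holds its level, up to and including $t^*$. This contradicts the definition of $t^*$.

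Thus (18) and (20) hold on $[0,T]$, and $c_{ib}(T)\ge\kappa/\gamma$.

Finally, apply (6) with $\lambda=1/c_*$. The initial errors and gains now lie in $[0,1]$, and the dwell time is $c_*\ge1$. Some gain reaches $\kappa/(\gamma(25+\ln(1/\gamma)))$. Since $r^2=N-O(\sqrt N)$, (17) gives the stated bound. ∎

**Remark 4.** For a constant scalar reference, let $\mathcal J_N^*$ be the supremum of the cost of (4) over all graphs satisfying Assumption 1 and all initial errors and gains of size at most one. Theorems 2 and 5 give

$$
\lim_{N\to\infty}\frac{\ln\ln\mathcal J_N^*}{N}=\ln3 .
$$

The same limit holds for the largest final gain alone. On the same graphs, the observer (3) costs only $N^{O(N)}$. Theorem 5 is asymptotic, and its numerical constants have not been optimized.

## V. Conclusion

In this paper, we have bounded the final gains and the error energy of the two classical fully distributed adaptive observers, for detectable linear exosystems and unweighted directed graphs that are rooted at every instant. For a constant scalar reference, node gains have worst-case cost $N^{\Theta(N)}$, whether or not the graph switches. Edge gains have a single exponential worst-case cost on fixed graphs, and worst-case cost $\exp(3^{N+o(N)})$ on switching graphs. The exact order for edge gains on fixed graphs, which lies between $N^{\Omega(N)}$ and $N^{O(N^3)}$, remains open.
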